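# Identification and Uniqueness of Treatment Effects Along Pathways of Mutually Confounding Events

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment can affect survival through several intermediate events that also affect one another. Natural path-specific effects are then not identified. Existing identified substitutes leave a remainder, or can be nonzero along a path that operates in no patient. We show that in continuous time the total effect nevertheless has an exact, identified decomposition over causal paths. Each term is the mean of a patient-level sum of products of causal effects, with one factor for each link of the path. The result allows any number of events, feedback among them, and arbitrary unmeasured heterogeneity specific to each event. It requires neither monotonicity nor rank preservation. We also prove uniqueness: the effect of treatment through a given first event has only one patient-level decomposition whose means are additive, identified, and zero along inoperative paths. If two events may share unmeasured causes, no such decomposition of the total effect exists. When hazards depend on the history through the set of past events, the path effects are product integrals, and we construct semiparametrically efficient estimators.

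## 1 Introduction

A trial that shows a survival benefit raises the question of how the benefit arises. In the LEADER trial of liraglutide, a patient could have a cardiovascular event (E) and a microvascular event (M), in either order, before death (D). The drug may postpone death directly. It may postpone E and thereby death, or postpone E, thereby M, and thereby death. Exchanging E and M gives five causal paths in all. Because E and M affect each other, each is a treatment-induced confounder of the effect of the other.

Natural path-specific effects are not identified in the presence of such a recanting witness (Avin et al., 2005). Monotonicity restores identification for a binary witness (Tchetgen Tchetgen and VanderWeele, 2014). Without it, sharp bounds are available for one witness and one mediator (Levis and Bonvini, 2026). Randomized interventional effects are identified, but they can be nonzero when no individual has a mediated effect (Miles, 2023). The effects of Díaz (2024) and Vo et al. (2026) were designed to correct this, but they do not add up to the total effect. For event histories, one can identify the combined effect of all paths that begin with a given process (Didelez, 2019; Vansteelandt et al., 2019). Dynamic path analysis gives a finer decomposition under linear models and additive hazards (Fosen et al., 2006).

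Deng et al. (2026) proposed to draw each transition of a multi-state process from the hazard of either arm. The resulting transition-, event-, and path-targeted effects are identified under weak assumptions. As those authors explain, the effects are not mechanistic, and paths that share a transition share its effect. For example, their effect for the path through E and then M is 0.30 months of survival, against a total effect of 0.36 months, although only 20 of 828 deaths followed that sequence. This leaves open whether the effect actually transmitted along each path can be identified.

We answer this question by moving one event at a time. Suppose that treatment postpones a patient's E, and slide E from its untreated time to its treated time. In continuous time, the other events respond at different points of this movement. Each change in the outcome therefore belongs to exactly one next event, which we slide in turn. The construction draws on the product rule of Wright (1921) and its nonlinear form (Stolzenberg, 1980), the stepwise expansion of Angrist and Imbens (1995), and the analysis of changes in event order by Gong and Ho (1987). Recursive attribution with known structural equations was studied by Singal et al. (2021) and Wang et al. (2021).

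Our contributions are as follows. First, we decompose each patient's total effect exactly over finitely many paths and identify the mean of every term (Theorems 1 and 2). Second, we show that the decomposition is forced once the first event is specified, and that our independence assumption cannot be dropped for any pair of events (Theorems 3 and 4). Third, we give efficient estimators from censored data (Theorem 5). To our knowledge, this is the first identified patient-level path decomposition for nonlinear event histories with feedback.

## 2 Path Effects for Multi-State Data

### 2.1 Notations and Estimands

There are $K$ intermediate events, labeled $1,\ldots,K$, and a terminal event D. Each occurs at most once. Let $A\in\{0,1\}$ be the treatment, $W$ the baseline covariates, and $\tau$ a fixed horizon. A history is a vector $x\in[0,\tau]^K$ of intermediate event times, where the value $\tau$ means that the event does not occur before the horizon. We write $x\wedge t$ for the coordinatewise minimum.

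For a given patient, let $f_h(a,x)\in[0,\tau]$ be the time at which event $h\in\{1,\ldots,K,\mathrm D\}$ would occur under treatment $a$ if the other intermediate events were made to occur at times $x$. We call $f_h$ the *mechanism* of $h$.

**Assumption 1 (Structural model).** For each patient there are finite sets $R_h\subset(0,\tau)$ of *inspection times* with the following properties.

- (M1) $f_h(a,x)$ depends on $x$ only through the indicators $1\{x_g<t\}$, for $g\ne h$ and $t\in R_h$.
- (M2) If $f_h(a,x)=u$ and $x'\wedge u=x\wedge u$, then $f_h(a,x')=u$.
- (M3) The sets $R_h$ are pairwise disjoint.

Condition (M2) says that the future does not affect the past. The inspection times are latent and vary between patients.

They arise naturally in hazard models. Let $h$ have intensity $\lambda_h^a(t\mid W,U_h,V)$, where $V$ is the set of past events and $U_h$ is any latent variable or process. Generate $h$ by thinning a Poisson process whose integrable rate dominates these intensities (Ogata, 1981). Then $R_h$ is the set of Poisson points, and (M3) holds almost surely when different events use independent processes. A mechanism may also remember earlier inspections, so dependence on the timing of past events is allowed.

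A regime $\overline a=(a_h)$ assigns a treatment level to each mechanism. The equations $x_g=f_g(a_g,x)$ have a unique solution $X^{\overline a}$, by Lemma S1. The outcome is the survival indicator
$$Y^{\overline a}=1\{f_{\mathrm D}(a_{\mathrm D},X^{\overline a})=\tau\}.$$
The patient's total effect is $Y^{\overline 1}-Y^{\overline 0}$. By (M2), event times after death play no role.

A *path* is a sequence $q=(g_1,\ldots,g_k)$ of $k\ge0$ distinct intermediate events. It represents $A\to g_1\to\cdots\to g_k\to\mathrm D$. We set $g_{k+1}=\mathrm D$ and $t_{k+1}=\tau$, so the direct path has first event D. For $K=2$ there are five paths.

Let $I_h^a(t\mid x)=1\{f_h(a,x)\ge t\}$, and let $e_g$ be the $g$th unit vector. For $\mathbf t=(t_1,\ldots,t_k)$ and a history with $x_{g_r}=t_r$ for all $r\le k$, define the *links*
$$
\begin{aligned}
L_0(x)&=I^1_{g_1}(t_1\mid x)-I^0_{g_1}(t_1\mid x),\\
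L_r(x)&=I_{g_{r+1}}(t_{r+1}\mid x)-\lim_{\eta\downarrow0}I_{g_{r+1}}(t_{r+1}\mid x-\eta e_{g_r}),\qquad r=1,\ldots,k.
\end{aligned}\tag{1}
$$
An omitted superscript is the level assigned by $\overline a$. Each link is an individual causal effect with values in $\{-1,0,1\}$. Thus $L_0=1$ if treatment postpones $g_1$ past $t_1$, and $L_r=1$ if postponing $g_r$ past $t_r$ postpones $g_{r+1}$ past $t_{r+1}$.

Let $X^{\mathbf t}$ be the history when each $g_r$ is forced to occur at $t_r$ and the other events follow their mechanisms under $\overline a$. The patient's effect along $q$ and its mean are
$$
\phi_q^{\overline a}=\sum_{t_1\in R_{g_2}}\cdots\sum_{t_k\in R_{g_{k+1}}}\ \prod_{r=0}^kL_r(X^{\mathbf t}),\qquad \theta_q^{\overline a}=\mathrm E(\phi_q^{\overline a}).\tag{2}
$$
Neither depends on $a_{g_1}$. We average over the other $K$ levels with the Shapley (1953) weights $s!(K-s)!/(K+1)!$, where $s$ is the number of those levels equal to one. The averages are denoted by $\phi_q$ and $\theta_q$.

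We call $q$ *open* for a patient if there are times $t_1<\cdots<t_k<\tau$ at which each link in (1) is nonzero for some history and treatment level. The history and level may differ between links. Otherwise $q$ is *closed*.

**Theorem 1 (Exact decomposition).** *Under Assumption 1, the following hold for every patient.*

1. *For every event $g$ and regime $\overline a$,*
$$\sum_{q:\,g_1=g}\phi_q^{\overline a}=Y^{(a_g=1,\overline a_{-g})}-Y^{(a_g=0,\overline a_{-g})}.\tag{3}$$
*Consequently $\sum_q\phi_q=Y^{\overline 1}-Y^{\overline 0}$.*
2. *If $q$ is closed, then $\phi_q^{\overline a}=0$.*
3. *If $\sigma_r\in\{-1,1\}$ and $\sigma_rL_r\ge0$ for every $r$ and all arguments, then $\sigma_0\cdots\sigma_k\,\phi_q^{\overline a}\ge0$.*

All proofs are in the Supplementary Material. Parts 2 and 3 are link-by-link analogues of the sharper null and monotonicity criteria of Miles (2023). Although the events feed back on each other, no path with a repeated event is needed.

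### 2.2 Identifiability

**Assumption 2 (Event-specific heterogeneity).** Given $W$, the pairs $(f_h,R_h)$ are mutually independent, and $\mathrm E(|R_h|\mid W)$ is bounded.

**Assumption 3 (Ignorability, consistency, and random censoring).** Given $W$, treatment is independent of the mechanisms. In arm $a$ we observe the events generated by the regime $(a,\ldots,a)$ until death, censoring, or $\tau$. Conditioning on the censoring history does not change the event hazards of uncensored patients.

**Assumption 4 (Positivity).** For almost every $W$, both arms have positive probability. In each arm, for every $t\in(0,\tau]$ and $V\subseteq\{1,\ldots,K\}$, the subdistribution of $X\wedge t$ among patients alive and uncensored just before $t$ dominates Lebesgue measure on the face
$$\{x:x_g<t\text{ for }g\in V,\ x_g=t\text{ for }g\notin V\}.$$
For $V=\emptyset$, this means that the single point has positive probability.

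Assumption 2 is the independent-errors assumption, imposed on whole event processes. It does not restrict dependence within a mechanism, either over time or across counterfactual worlds. For example, all transitions into death may share an unmeasured, time-varying, treatment-induced frailty with an unknown distribution.

Define $S_h^a(t\mid W,x)=\mathrm E\{I_h^a(t\mid x)\mid W\}$, and let $G_{\mathbf t}(\mathrm dx\mid W)$ be the conditional law of $X^{\mathbf t}$.

**Theorem 2 (Identification).** *Under Assumptions 1–4, $S_h^a(\cdot\mid W,x)$ is the survival function of the observed-history hazard of $h$ in arm $a$ along $x$. These functions determine $G_{\mathbf t}$. Every path effect is identified: with $\eta=\tau/N$,*
$$
\begin{aligned}
\theta_q^{\overline a}=\lim_{N\to\infty}\mathrm E\sum_{\mathbf t\in\{\eta,2\eta,\ldots,\tau\}^k}\int
&\{S^1_{g_1}(t_1-\eta\mid W,x)-S^0_{g_1}(t_1-\eta\mid W,x)\}\\
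\times\prod_{r=1}^k&\{S_{g_{r+1}}(t_{r+1}-\eta\mid W,x)-S_{g_{r+1}}(t_{r+1}-\eta\mid W,x-\eta e_{g_r})\}\,G_{\mathbf t}(\mathrm dx\mid W).
\end{aligned}\tag{4}
$$
*If the event-time distributions have no atoms before $\tau$, the mean of (3) is the contrast of Deng et al. (2026) that switches all transitions into $g$, expressed on the survival scale.*

The limit exists without any smoothness condition. It is the Riemann–Stieltjes form of the product rule
$$\mathrm E\int_{t_1<\cdots<t_k}\int(S^1_{g_1}-S^0_{g_1})(t_1)\,\frac{\partial S_{g_2}(t_2)}{\partial x_{g_1}}\cdots\frac{\partial S_{\mathrm D}(\tau)}{\partial x_{g_k}}\,G_{\mathbf t}(\mathrm dx\mid W)\,\mathrm d\mathbf t.$$

The formula simplifies when the observed hazards $\lambda_h^a(t\mid W,V)$ depend on the history only through the set $V$ of past events. For $b\in\{0,1\}$, set $a_{g_1}=b$ and abbreviate $\lambda_h(t\mid V)=\lambda_h^{a_h}(t\mid W,V)$. Let $B^b(t)$ be the matrix indexed by subsets of $\{1,\ldots,K\}$ with entries
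$$
\begin{aligned}
B^b_{V,V}&=-\textstyle\sum_{h\notin V}\lambda_h(t\mid V),&&\text{the sum including D},\\
B^b_{V,V\cup\{h\}}&=\lambda_h(t\mid V),&&h\notin V\text{ intermediate and not on }q,\\
B^b_{V,V\cup\{g_r\}}&=c_r(t,V):=\lambda_{g_{r+1}}(t\mid V\cup\{g_r\})-\lambda_{g_{r+1}}(t\mid V),&&V\cap q=\{g_1,\ldots,g_{r-1}\},
\end{aligned}
$$
and zeros elsewhere. Let $\Pi^b(s,t)$ be its product integral over $(s,t]$. Let $\mathbf e_\emptyset$ be the unit vector of the empty set, and let $\mathbf 1_q$ have entries $1\{V\supseteq q\}$.

**Corollary 1.** *If Assumptions 1–4 hold and the observed hazards are bounded and of this form, then*
$$\theta_q^{\overline a}=\mathrm E\{\theta(W)\},\qquad\theta(W)=\mathbf e_\emptyset^{\mathrm T}\{\Pi^1(0,\tau)-\Pi^0(0,\tau)\}\mathbf 1_q.\tag{5}$$

This is the Aalen–Johansen formula with one change. Off the diagonal, the hazard of each event on the path is replaced by the increase that the event produces in the hazard of the next one.

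### 2.3 Uniqueness

A *rule* $\psi=(\psi_q)$ assigns a number to each path as a measurable function of a patient's mechanisms and inspection times. We impose no other form on it. Consider three requirements on its means, over populations that satisfy Assumptions 1–4.

- (C1) *Additivity.* The means $\mathrm E\psi_q$ exist and sum to $\mathrm E(Y^{\overline1}-Y^{\overline0})$.
- (C2) *Null criterion.* If $q$ is closed for almost every patient, then $\mathrm E\psi_q=0$.
- (C3) *Identifiability.* Populations with the same observed law have the same $\mathrm E\psi_q$.

By Theorems 1 and 2, $\phi$ satisfies all three.

**Theorem 3 (Uniqueness).** *Fix an event $g$, and consider the patients in whom no mechanism other than $f_g$ depends on treatment. If a rule satisfies (C1)–(C3) over populations of such patients, then $\psi_q=\phi_q$ for every such patient and every path.*

Every contrast (3) is a comparison of this kind, because the other mechanisms are held at fixed levels. Hence (2) is the only way to divide an event-targeted effect among paths. The remaining choice is the order in which treatment is switched on for the different first events. That choice already arises with one mediator, where it distinguishes the pure from the total indirect effect.

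**Theorem 4 (Necessity of independence).** *Weaken Assumption 2 by allowing the mechanisms of two given events to be dependent. Then no rule satisfies (C1)–(C3).*

## 3 Estimation and Inference

### 3.1 Efficient Influence Function

We observe $n$ independent patients and estimate the functional (5) in the model of Corollary 1. Assume that the hazards are bounded above and away from zero. Assume also that both treatment probabilities, and the probability of remaining uncensored given the history, are bounded away from zero. Dependence on $t$ and $W$ is otherwise unrestricted.

Index the hazards by $j=(a,h,V)$, and write $|j|=|V|$. Let $Q_j(t)$ indicate being in arm $a$, alive, and uncensored, with past events $V$, just before $t$. Let $N_j$ count the corresponding occurrences of $h$, and put
$$\mathrm dM_j=\mathrm dN_j-Q_j\lambda_j\,\mathrm dt,\qquad \pi_j(t\mid W)=\mathrm E\{Q_j(t)\mid W\}.$$
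Our conditions imply $\pi_j(t\mid W)\ge ct^{|j|}$ for some $c>0$.

The matrix $B^b$ is linear in the hazards, so $B^b=\sum_j\lambda_jC_j^b$ for constant matrices $C_j^b$. Define
$$p^b(t)=\mathbf e_\emptyset^{\mathrm T}\Pi^b(0,t),\qquad v^b(t)=\Pi^b(t,\tau)\mathbf 1_q,\qquad H_j=p^1C_j^1v^1-p^0C_j^0v^0.$$

**Lemma 1.** *The ratios $H_j/\pi_j$ are bounded. The efficient influence function in this model is*
$$\mathrm{EIF}(\theta_q^{\overline a})=\theta(W)-\theta_q^{\overline a}+\sum_j\int_0^\tau\frac{H_j(t\mid W)}{\pi_j(t\mid W)}\,\mathrm dM_j(t).\tag{6}$$

### 3.2 Estimation

We use cross-fitting with a fixed number of folds (Chernozhukov et al., 2018). For each fold, fit $\widehat\lambda_j$ and $\widehat\pi_j$ on the other folds, and compute $\widehat\theta(W)$ and $\widehat H_j$ from the fitted hazards. With $\mathbb P_n$ the empirical mean, the one-step estimator is
$$\widetilde\theta_q^{\overline a}=\mathbb P_n\Big[\widehat\theta(W)+\sum_j\int_0^\tau\frac{\widehat H_j}{\widehat\pi_j}\,(\mathrm dN_j-Q_j\widehat\lambda_j\,\mathrm dt)\Big].\tag{7}$$

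### 3.3 Asymptotic Properties

Let $\|u\|^2=\sum_j\mathrm E\int_0^\tau u_j(t\mid W)^2\,\mathrm dt$, with fitted functions held fixed.

**Theorem 5 (Semiparametric efficiency).** *Suppose that the fitted hazards are uniformly bounded and that $\widehat\pi_j\ge c't^{|j|}$ for a constant $c'>0$. Suppose also that $\|\widehat\pi-\pi\|=o_p(1)$ and*
$$\|\widehat\lambda-\lambda\|\,(\|\widehat\lambda-\lambda\|+\|\widehat\pi-\pi\|)=o_p(n^{-1/2}).$$
*Then $\widetilde\theta_q^{\overline a}-\theta_q^{\overline a}=\mathbb P_n\mathrm{EIF}(\theta_q^{\overline a})+o_p(n^{-1/2})$. The estimators are jointly asymptotically normal over paths and regimes, and attain the efficiency bound.*

Inference for $\theta_q$ follows by linearity, as does inference for sums such as the effect along all paths that contain a given event.

## 4 Illustration with the LEADER Transition Structure

For two intermediate events, Corollary 1 gives
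$$
\begin{aligned}
\theta^{\overline a}_{(\mathrm E,\mathrm M)}=\mathrm E\iint_{t<u<\tau}&\{S^1_{\mathrm E}(t)-S^0_{\mathrm E}(t)\}\,\{\lambda_{\mathrm M}(t\mid \mathrm E)-\lambda_{\mathrm M}(t\mid\emptyset)\}\,S_{\mathrm M}(u)\\
&\times\{\lambda_{\mathrm D}(u\mid \mathrm E,\mathrm M)-\lambda_{\mathrm D}(u\mid \mathrm E)\}\,S_{\mathrm D}(\tau)\,\mathrm du\,\mathrm dt.
\end{aligned}
$$
The survival functions are evaluated along the history with E at $t$ and M at $u$.

Consider an artificial example with constant hazards. The hazard of E is 2 under control and 1 under treatment. The hazard of M is 1 before E and 2 after it. The hazard of death is one plus the number of past events. Mean survival is then $9/16$ under control and $67/108$ under treatment, a gain of $25/432$.

Integrating (5) over all horizons replaces $\Pi^b(0,\tau)$ by $(-B^b)^{-1}$. The resulting gains in mean survival are shown below in units of $1/432$, with the path-targeted effects of Deng et al. (2026) under the control reference.

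| Intermediate events | none | E | M | E, M | M, E | Sum |
|---|---|---|---|---|---|---|
| Path effect (2) | 0 | 22 | 0 | 3 | 0 | 25 |
| Path-targeted effect | 0 | 21 | 0 | 21 | 3 | 45 |

The rows answer different questions. The second switches the hazards along a sequence of states, so it credits the transition into E to both sequences that begin with it. The first shows that 3 of the 25 units arise because postponing E postpones M.

## 5 Discussion

Our results do not contradict the recanting witness criterion. A natural path-specific effect asks different mechanisms to respond at once to the treated and untreated times of the same event, and so depends on their joint law. We divide the change between those times into steps, each of which affects one mechanism. Only the marginal laws then matter. The estimand (2) therefore differs in general from the nested-counterfactual effect, and our null criterion is stated in terms of links.

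The mechanistic interpretation requires Assumptions 1 and 2, which Deng et al. (2026) do not need. In particular, a frailty shared by two events is excluded, and Theorem 4 shows that some restriction on it is unavoidable. Efficient estimation is established only for hazards that depend on the set of past events. With general history dependence, (4) involves derivatives in past event times, and we have not determined optimal rates.

## Supplementary Material

## A Proofs of theoretical results

### A.1 Solutions of the structural equations

Call $F:[0,\tau]^K\to[0,\tau]$ *non-anticipating* if it satisfies (M2). For such a map,
$$x\wedge t=x'\wedge t\ \Longrightarrow\ F(x)=F(x')\ \text{ or both exceed }t.\tag{S1}$$
Constants are non-anticipating. The property is preserved by truncation, $F\mapsto F\wedge u$, and by fixing a coordinate. Forcing an event means replacing its mechanism by a constant.

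**Lemma S1.** *Let $F_1,\ldots,F_K$ be non-anticipating.*

1. *The equations $x_g=F_g(x)$ have a unique solution $X$.*
2. *If a second such system satisfies $F'_g\wedge t=F_g\wedge t$ for all $g$, then $X'\wedge t=X\wedge t$.*
3. *Let $X(t)$ be the solution with $g$ forced at $t$. Then $X=X(X_g)$ and $X_g\wedge t=F_g\{X(t)\}\wedge t$.*
4. *Let $F$ satisfy (M1) and (M2). Let $F^+$ and $F^-$ be obtained by fixing $x_g$ at $t$ and just below $t$, respectively. Then $F^+\wedge t=F^-\wedge t$.*

*Proof.* For existence, start from $x^{(0)}=(\tau,\ldots,\tau)$ with no coordinate fixed. At step $i$, let $u_i$ be the smallest value of $F_g(x^{(i)})$ over the unfixed $g$. Fix all minimizers at $u_i$ to obtain $x^{(i+1)}$. Since $x^{(i+1)}\wedge u_i=x^{(i)}\wedge u_i$, (S1) shows that the $u_i$ increase. The final vector therefore satisfies $X\wedge u_i=x^{(i)}\wedge u_i$ for all $i$, and it is a solution by (M2).

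For part 2, take any solutions with $X\wedge t\ne X'\wedge t$. Let $u<t$ be the least value of $X_g\wedge X'_g$ over the coordinates where they differ, say $X_g=u<X'_g$. Then $X\wedge u=X'\wedge u$, so $F_g(X')=u$. Hence $F'_g(X')=u$, a contradiction. Taking $F'=F$ and $t=\tau$ proves uniqueness.

For part 3, uniqueness gives $X=X(X_g)$. With $u=X_g\wedge t$, part 2 gives $X\wedge u=X(t)\wedge u$. Now apply (M2) if $X_g\le t$, and (S1) otherwise.

For part 4, suppose that one of $F^\pm(x)$ equals $u<t$. The choices $x_g=t$ and $x_g=t-\eta$ agree after truncation at $u$ when $\eta$ is small. By (M2), the other value is also $u$. ∎

Part 4 shows that, for $r\ge1$, $L_r\neq0$ requires $t_r<t_{r+1}$. By (M1), it also requires $t_r\in R_{g_{r+1}}$.

### A.2 Proof of Theorem 1

For $g=\mathrm D$, (3) is the definition. Let $g$ be intermediate.

**Step 1: sliding one event.** Consider two systems, possibly with some events forced, that differ only in the mechanism of $g$. Call its versions $F^0$ and $F^1$. Let $T^b$ be the time of $g$ and $Y^b$ the outcome in version $b$. Let $X(t)$ and $Y(t)$ be the history and outcome with $g$ forced at $t$, which are the same in both systems.

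By Lemma S1(3), $Y^b=Y(T^b)$. By (M1), $Y(t)$ is a right-continuous step function. It jumps only at inspection times of unforced events $h\ne g$, including D. Therefore
$$Y^1-Y^0=\sum_h\sum_{t\in R_h}\big[1\{T^1\ge t\}-1\{T^0\ge t\}\big]\,\{Y(t)-Y(t-)\},\tag{S2}$$
where $h$ ranges over these events. Lemma S1(3) also gives $1\{T^b\ge t\}=1[F^b\{X(t)\}\ge t]$.

**Step 2: recursion.** Fix $t\in R_h$. By (M3), no mechanism other than that of $h$ distinguishes $x_g=t$ from $x_g$ just below $t$. Hence $Y(t)-Y(t-)$ is the contrast between two systems in which $g$ is forced at $t$ and $h$ follows $f_h^+$ or $f_h^-$, as defined in Lemma S1(4).

If $h=\mathrm D$, this contrast is the last link. Otherwise Step 1 applies to $h$, with one more event forced. Forced events do not appear in (S2), so the recursion stops after at most $K$ steps and never repeats an event.

Let $X^{(r)}$ be the history with $g_1,\ldots,g_r$ forced at $t_1,\ldots,t_r$. We have shown that the right side of (3) equals
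$$\sum_{q:\,g_1=g}\ \sum_{\mathbf t}L_0(X^{(1)})L_1(X^{(2)})\cdots L_{k-1}(X^{(k)})\,L_k(X^{(k)}),\tag{S3}$$
with $\mathbf t$ ranging as in (2).

**Step 3: one history for all links.** Suppose that $1\le r\le k-1$ and $L_r(X^{(r+1)})\neq0$. Then $t_r<t_{r+1}$, and the two times $T^0,T^1$ of $g_{r+1}$ at that stage of the recursion differ. By Lemma S1(2) and (4), $T^0\wedge t_r=T^1\wedge t_r$. Thus both are at least $t_r$.

The time $T^1$ is the coordinate $g_{r+1}$ of $X^{(r)}$. Forcing $g_{r+1}$ at $T^1$ or at $t_{r+1}$ makes no difference before $t_r$. Lemma S1(2) and (3) therefore give $X^{(r)}\wedge t_r=X^{(r+1)}\wedge t_r$.

It follows that if the factors with indices $r,\ldots,k-1$ in (S3) are all nonzero, then $X^{(r)}\wedge t_r=X^{(k)}\wedge t_r$. By (S1), $L_{r-1}(X^{(r)})=L_{r-1}(X^{(k)})$. Working from the last factor backward, we may replace every history in (S3) by $X^{(k)}=X^{\mathbf t}$ until we reach a zero factor, at which point both products vanish. This proves (3).

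The Shapley average of (3) is the mean increment from switching $g$ in a uniformly random order of the $K+1$ events. In every order the increments sum to $Y^{\overline1}-Y^{\overline0}$. Parts 2 and 3 follow from the product form (2). ∎

### A.3 Proof of Theorem 2

**Step 1: each mechanism is evaluated at an independent history.** Fix a regime, possibly with some events forced at fixed times, and an unforced event $h$ with time $T_h$. Let $Z$ be the history with $h$ forced at $\tau$. For $h=\mathrm D$, let $Z=X$. Lemma S1 gives
$$T_h=f_h(a_h,Z),\qquad X\wedge T_h=Z\wedge T_h.$$
The history $Z$ is a function of the other mechanisms. By Assumption 2, given $W$ and those mechanisms, $T_h$ has survival function $S_h^{a_h}(\cdot\mid W,Z)$.

All event times are functions of $T_h$ and the other mechanisms. Their joint law therefore depends on the law of $f_h$ only through $S_h$. Changing one mechanism's law at a time shows that the functions $S_h$ determine this joint law. In particular, they determine $G_{\mathbf t}$.

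**Step 2: identification of $S_h$.** Let $\Lambda_h^a$ be the cumulative hazard of $S_h^a$. Consider the filtration that contains $W$ and the other mechanisms at time zero and reveals $1\{T_h\le t\}$ over time. By Lemma S1 and (S1), it contains the history of all events. In this filtration, the compensator of $1\{T_h\le t\}$ for $t<\tau$ is
$$\Lambda_h^{a_h}(t\wedge T_h\mid W,Z)=\Lambda_h^{a_h}(t\wedge T_h\mid W,X\wedge t).$$
The equality holds because, by (S1), the law of $f_h(a,x)$ restricted to $[0,s]$ depends only on $x\wedge s$.

The right side is predictable from $W$ and the event history. It is therefore also the compensator in that smaller filtration (Andersen et al., 1993, Section II.4). After stopping at death, Assumption 3 shows that $\Lambda_h^a$ is the observed-history cumulative hazard in arm $a$.

Compensators are almost surely unique. By Assumption 4, the observed law thus determines $S_h^a(t\mid W,x)$ for Lebesgue-almost every $x$ on each face with $h\notin V$. By (M1) and dominated convergence, $S_h^a$ is jointly right-continuous in $x$, so it is determined on the whole face. These faces suffice, because $S_h^a(t\mid W,x)$ depends only on $x\wedge t$ and not on $x_h$. Using rational $t$ and then left-continuity in $t$ gives one exceptional null set of $W$.

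**Step 3: the formula.** Let $\phi^N$ be the sum in (4), without the expectation, with each $S$ replaced by $I$ and the integral replaced by evaluation at $X^{\mathbf t}$. For a fixed grid vector $\mathbf t$, the history $X^{\mathbf t}$ depends only on the mechanisms of intermediate events outside $q$. The $k+1$ factors use $k+1$ other, distinct mechanisms. By Assumption 2, $\mathrm E\phi^N$ is the expression under the limit in (4).

For $r\ge1$, the $r$th factor vanishes unless the cell $(t_r-\eta,t_r]$ contains a point $u_r\in R_{g_{r+1}}$. Hence $|\phi^N|\le\prod_{r=1}^k|R_{g_{r+1}}|$, which is integrable by Assumption 2.

Fix a patient and take $\eta$ smaller than all gaps between inspection times. The possibly nonzero terms then correspond one-to-one to the vectors $(u_1,\ldots,u_k)$ summed over in (2). No mechanism distinguishes $x_{g_r}=t_r$ from $x_{g_r}=u_r$, or $x_{g_r}=t_r-\eta$ from $x_{g_r}$ just below $u_r$.

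Moreover, each $f_h$ takes finitely many values, and $t_r-\eta$ tends to $u_r$ from below. The same holds for $r=k+1$ with $u_{k+1}=\tau$. Thus $1\{f_h\ge t_r-\eta\}=1\{f_h\ge u_r\}$ for small $\eta$. It follows that $\phi^N=\phi_q^{\overline a}$ for all large $N$, and dominated convergence proves (4).

**Step 4: event-targeted contrasts.** Suppose there are no atoms before $\tau$. A tie between $h$ and $g$ requires $T_h=f_g(a_g,Z)$, by (M2). Step 1 shows that such a tie before $\tau$ has probability zero. By Step 2, under $\overline a$ every transition into $h$ has the observed-history hazard of arm $a_h$. These hazards determine the law of the process (Jacod, 1975), and they are the hazards that define the corresponding regime of Deng et al. (2026). ∎

### A.4 Proof of Corollary 1

Fix $W$, and let $V_s=\{g:x_g<s\}$. By Theorem 2,
$$S_h(t\mid W,x)=\exp\Big\{-\int_0^t\lambda_h(s\mid V_s\setminus\{h\})\,\mathrm ds\Big\}.$$
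Only grid vectors with $t_1<\cdots<t_k<\tau$ contribute to (4). For these, the $r$th factor is
$$S_{g_{r+1}}(t_{r+1}\mid W,x)\int_{t_r-\eta}^{t_r}c_r(s,V_s)\,\mathrm ds+O(\eta^2).$$
There are at most $N^k$ terms, each of order $\eta^k$. An event outside $q$ occurs in one of the $k$ cells with probability $O(\eta)$. At a total cost of $O(\eta)$, we may therefore drop the $O(\eta^2)$ terms, replace $V_s$ by $V_{t_r}$, and replace $t_1-\eta$ by $t_1$ in the first factor.

Write $B^b=B^b_\circ+\sum_rJ_r$, where $J_r$ holds the entries $c_r$. The matrix $B^b_\circ$ generates the process of events outside $q$, killed at the hazards of D and of the events on $q$ that have not yet occurred. Let $\Pi^b_\circ$ be its product integral. Integrating the survival factors against $G_{\mathbf t}$ gives products of these killed transition matrices, which are continuous in their time arguments. The sums therefore converge to the difference between $b=1$ and $b=0$ of
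$$\int_{t_1<\cdots<t_k}\mathbf e_\emptyset^{\mathrm T}\Pi^b_\circ(0,t_1)J_1(t_1)\Pi^b_\circ(t_1,t_2)\cdots J_k(t_k)\Pi^b_\circ(t_k,\tau)\mathbf 1_q\,\mathrm d\mathbf t.$$

Now expand $\Pi^b$ around $\Pi^b_\circ$ by iterating Duhamel's equation (Andersen et al., 1993, Section II.6). Passing from $\emptyset$ to a superset of $q$ requires $J_1,\ldots,J_k$ once each, in that order. The last display is thus $\mathbf e_\emptyset^{\mathrm T}\Pi^b(0,\tau)\mathbf 1_q$. All bounds are uniform in $W$, so (5) follows. ∎

### A.5 Proof of Theorem 3

We use populations with no covariates, no censoring, and $\mathrm P(A=1)=1/2$.

**Step 1: from populations to patients.** A *background mechanism* is the constant $\min(U,\tau)$, with $U$ standard exponential and no inspection times. Start from independent, finitely supported laws for the mechanisms that satisfy Assumption 1. Replace each mechanism independently by a background mechanism with probability $\epsilon\in(0,1)$. The resulting population satisfies Assumptions 1–4, because all mechanisms are replaced with positive probability. Its mean of $\psi_q$ is a polynomial in $\epsilon$, whose constant term is the mean before replacement.

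Apply this construction to a single patient. A closed path stays closed after replacement, since all links into a background mechanism vanish. Letting $\epsilon\downarrow0$ in (C1) and (C2) shows that both hold patient by patient. Put $\delta=\psi-\phi$. Its components sum to zero and vanish on closed paths, so
$$\delta=0\quad\text{for every patient with at most one open path.}\tag{S4}$$

Next fix all inspection sets and all mechanisms but one. Suppose that four choices $F_1,F_2,F_3,F_4$ of the remaining mechanism satisfy $\{F_1(a,x),F_2(a,x)\}=\{F_3(a,x),F_4(a,x)\}$ as multisets, for every $(a,x)$. The uniform laws on the two pairs have the same function $S_h$. By Step 1 of Section A.3, they give the same observed law after background replacement. Both $\psi$ and $\phi$ satisfy (C3), so letting $\epsilon\downarrow0$ yields
$$\delta(F_1)+\delta(F_2)=\delta(F_3)+\delta(F_4).\tag{S5}$$

Fix a patient as in the theorem. The inspection sets stay fixed from now on. List their union, together with the endpoints, as $0=u_0<u_1<\cdots<u_\ell=\tau$. The *owner* of an inspection time is the unique event whose set contains it. For any map $m$,
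$$1\{m\wedge u_i\ge t\}\ne1\{m\wedge u_{i-1}\ge t\}\ \text{ at an inspection time }t\ \Longrightarrow\ t=u_i.\tag{S6}$$

**Step 2: the first link.** If $g=\mathrm D$, only the direct path can be open, and (S4) applies. Otherwise write $(m,m')$ for the mechanism of $g$ that equals $m$ under control and $m'$ under treatment. No path is open for $(m',m')$. Hence (S4) and (S5) give
$$\delta(m,m'')=\delta(m,m')+\delta(m',m'').$$

Connect $f_g(0,\cdot)$ to $f_g(1,\cdot)$ by the chain
$$f_g(0,\cdot)\wedge u_\ell,\ \ldots,\ f_g(0,\cdot)\wedge u_0=0=f_g(1,\cdot)\wedge u_0,\ \ldots,\ f_g(1,\cdot)\wedge u_\ell.$$
It suffices to prove $\delta=0$ for consecutive pairs. By (S6), such a pair has a nonzero first link at no more than one inspection time.

**Step 3: the induction hypothesis.** Let $g_1=g,g_2,\ldots,g_r$ be distinct intermediate events, and let $t_1,\ldots,t_r\in\{u_1,\ldots,u_\ell\}$. Call a patient *confined to depth $r$* if only $f_g$ depends on treatment and the following hold.

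- The link from treatment to $g_1$ vanishes identically at every inspection time other than $t_1$.
- For $2\le i\le r$, the owner of $t_{i-1}$ is $g_i$. The link from $g_{i-1}$ at $t_{i-1}$ to $g_i$ vanishes identically at every inspection time other than $t_i$.

Step 2 reduces the theorem to depth one. We prove $\delta=0$ for confined patients by downward induction on $r$.

On an open path, the time attached to each intermediate event is owned by the next event. In a confined patient, every open path must therefore begin with $g_1,\ldots,g_r$ at times $t_1,\ldots,t_r$, and continue with the owner of $t_r$. If $t_r=\tau$, or its owner is among $g_1,\ldots,g_r$, then no path is open. If its owner is D, at most one path is open. In these cases, which include $r=K$, (S4) applies.

**Step 4: the induction step.** In the remaining case, $t=t_r$ is owned by a new intermediate event $h$. Write $f=f_h$, which does not depend on treatment. Let $f^+$ and $f^-$ be obtained by fixing $x_{g_r}$ at $t$ and just below $t$.

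Let $\mathcal F$ consist of $f$ and the truncations $f^\pm\wedge u_i$ with $u_i\ge t$. By (S1) and Lemma S1(4), all members of $\mathcal F$ have the same truncation at $t$ on the set $\{x_{g_r}\ge t\}$. For $m,m'\in\mathcal F$, define
$$\langle m,m'\rangle(x)=\begin{cases}m(x),&x_{g_r}<t,\\ m'(x),&x_{g_r}\ge t.\end{cases}$$

This map satisfies (M1), because $t\in R_h$. To check (M2), suppose its value at $x$ is $u$, and let $x'\wedge u=x\wedge u$. If $u\ge t$, then $x$ and $x'$ use the same branch, and (M2) for that branch applies. If $u<t$, use $\langle m,m'\rangle\wedge t=m\wedge t$ and (M2) for $m$. So $\langle m,m'\rangle$ is a valid mechanism for $h$, and substituting it leaves the patient confined to depth $r$.

By (S5),
$$\delta\langle m_1,m_2\rangle+\delta\langle m_3,m_4\rangle=\delta\langle m_1,m_4\rangle+\delta\langle m_3,m_2\rangle.$$
Hence $\delta\langle m,m'\rangle=\alpha(m)+\beta(m')$ for some vector-valued functions $\alpha$ and $\beta$.

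The mechanisms $\langle f,f^-\rangle$ and $\langle f^+,f\rangle$ have no jump at $x_{g_r}=t$. Neither does $\langle m,m\rangle$ when $m$ is a truncation of $f^\pm$. For these mechanisms no path is open, so $\delta=0$. Therefore $\alpha(m)=-\beta(m)$ for the truncations, and
$$\delta(f)=\alpha(f)+\beta(f)=-\beta(f^-)-\alpha(f^+)=\beta(f^+)-\beta(f^-).$$

Connect $f^-$ to $f^+$ by the chain $m_0,m_1,\ldots$ of truncations
$$f^-\wedge u_\ell,\ \ldots,\ f^-\wedge t=f^+\wedge t,\ \ldots,\ f^+\wedge u_\ell.$$
Then $\delta(f)=\sum_i\delta\langle m_{i-1},m_i\rangle$. By (S6), each patient in this sum is confined to depth $r+1$, with $g_{r+1}=h$. Every term vanishes by the induction hypothesis. ∎

### A.6 Proof of Theorem 4

Suppose that a rule exists. By Step 1 of Section A.5, it is additive and vanishes on closed paths, patient by patient. Let $g$ and $h$ be the two events, with $g$ intermediate, and rescale time so that $\tau=8$.

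We construct two patients. In both, $f_g(a,x)=1+2a$, and the intermediate events other than $g$ and $h$ never occur.

- If $h$ is intermediate, both patients have $f_{\mathrm D}=7+1\{x_h\ge5\}$. The first has $f_h=4+2\cdot1\{x_g\ge2\}$, and the second has $f_h=4+2a$. Let $q=(g,h)$.
- If $h=\mathrm D$, the first has $f_{\mathrm D}=7+1\{x_g\ge2\}$, and the second has $f_{\mathrm D}=7+a$. Let $q=(g)$.

The total effect is one for both patients. The path $q$ is the only open path of the first and is closed for the second. Hence $\psi_q$ equals one and zero, respectively.

Apply background replacement to each patient, replacing the pair $(f_g,f_h)$ jointly. When this pair is not replaced, it produces the same two event times in both patients under either treatment, whatever the other mechanisms are. The two populations therefore have the same observed law, and both satisfy the weakened assumptions. Letting $\epsilon\downarrow0$ in (C3) gives $1=0$. ∎

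### A.7 Proofs of Lemma 1 and Theorem 5

Below, $C$ denotes a constant that depends only on $K$, $\tau$, and the assumed bounds.

**Step 1: bounded weights.** Each off-diagonal entry of $B^b$ adds one event. Hence $|\Pi^b_{U,V}(s,t)|\le C(t-s)^{|V|-|U|}$ for $U\subseteq V$, and the other entries vanish.

Let $j=(a,h,V)$. The occurrences of $\lambda_j$ in row $V$ contribute at most $Ct^{|V|}$ to $|H_j|$. Its only other possible occurrence is in the entry $(V\setminus\{g_r\},V)$, when $h=g_{r+1}$. In that case $g_1\in V$, so $v_V^1=v_V^0$. The contribution is then $(p^1-p^0)_{V\setminus\{g_r\}}\,v^0_V$.

The matrix $B^1-B^0$ is diagonal, and Duhamel's equation gives
$$p^1(t)-p^0(t)=\int_0^tp^1(s)\{B^1(s)-B^0(s)\}\Pi^0(s,t)\,\mathrm ds.$$
The coordinate $V\setminus\{g_r\}$ of this vector is $O(t^{|V|})$. Thus $|H_j|\le Ct^{|j|}$, and $H_j/\pi_j$ is bounded. The same argument bounds $\widehat H_j/\widehat\pi_j$.

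**Step 2: expansion.** For other bounded hazards $\widehat\lambda$, Duhamel's equation gives
$$\widehat\theta(W)-\theta(W)=\sum_j\int_0^\tau H_j^*\,(\widehat\lambda_j-\lambda_j)\,\mathrm dt,\qquad H^*_j=p^1C^1_j\widehat v^1-p^0C^0_j\widehat v^0.\tag{S7}$$
Applied to $p^b$ and $v^b$, it also gives
$$\sup_t\big(|H_j^*-H_j|+|H_j^*-\widehat H_j|\big)\le C\sum_i\int_0^\tau|\widehat\lambda_i-\lambda_i|\,\mathrm dt.\tag{S8}$$

**Step 3: the influence function.** Perturb the hazards to $(1+\epsilon b_j)\lambda_j$, with bounded functions $b_j(t,W)$. The score is $\sum_j\int b_j\,\mathrm dM_j$. By (S7) and (S8), the derivative of the target is $\sum_j\mathrm E\int H_jb_j\lambda_j\,\mathrm dt$. This equals the covariance of (6) with the score, because the $M_j$ are orthogonal with predictable variations $\int Q_j\lambda_j\,\mathrm dt$.

The term $\theta(W)-\theta_q^{\overline a}$ represents the derivative with respect to the law of $W$. Propensity and censoring scores do not change the target and are orthogonal to (6). So (6) is a gradient. By Step 1 it is itself a score of the model, and it is therefore the efficient influence function. This proves Lemma 1.

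**Step 4: the estimator.** Condition on the training folds. By (S7), the mean of the summand in (7), minus $\theta_q^{\overline a}$, is
$$\sum_j\mathrm E\int_0^\tau\Big\{H_j^*-\widehat H_j+\frac{\widehat H_j}{\widehat\pi_j}(\widehat\pi_j-\pi_j)\Big\}(\widehat\lambda_j-\lambda_j)\,\mathrm dt.$$
By Step 1, (S8), and the Cauchy–Schwarz inequality, its absolute value is at most
$$C\|\widehat\lambda-\lambda\|(\|\widehat\lambda-\lambda\|+\|\widehat\pi-\pi\|)=o_p(n^{-1/2}).$$

Put $d_j=\widehat H_j/\widehat\pi_j-H_j/\pi_j$. The fitted summand minus its true counterpart is
$$\widehat\theta(W)-\theta(W)+\sum_j\int d_j\,\mathrm dM_j-\sum_j\int\frac{\widehat H_j}{\widehat\pi_j}Q_j(\widehat\lambda_j-\lambda_j)\,\mathrm dt.$$
The weights are bounded, so $d_j^2\pi_j\le C(|\widehat H_j-H_j|+|\widehat\pi_j-\pi_j|)$. The martingale isometry, (S7), and (S8) now show that this difference is $o_p(1)$ in $L_2$.

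By Chebyshev's inequality within each fold, its centered empirical mean is $o_p(n^{-1/2})$. This proves the linear expansion. Joint normality follows from the multivariate central limit theorem, and efficiency follows from Lemma 1. ∎
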